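# Stochastic Search in a Forest with One Extra Edge Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

Stochastic search in an out-forest is solved in polynomial time by an index policy. We show that the problem becomes PSPACE-complete once a single nonterminal node may have two incoming edges. This holds with independent edge outcomes, linear utility, paths of at most three edges, and data written in unary. We also show that every network that is not series-parallel is an obstruction. If one source–sink path is added to it, all priority policies can be suboptimal. If its edges may then be replaced by series-parallel networks, the problem with binary data is PSPACE-complete.

*Key words:* stochastic search; index policy; Gittins index; project management; PSPACE-completeness; series-parallel network

## 1. Introduction

Denardo et al. [4] model a research project as an out-forest of $m$ activities that cost money and may fail, and they compute an optimal index policy in $O(m^2)$ time. Sethuraman and Tsitsiklis [11] prove the optimality of such policies in a more general model, by repeatedly absorbing an edge of highest priority into its predecessor. Their argument needs that predecessor to be unique. Yet two alternative studies may well clear the way for the same trial. One might hope to handle a fixed number of such exceptions in polynomial time, for instance by trying every way of assigning the shared activities to predecessors.

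In this paper, we show that not even one exception can be handled, unless P = PSPACE. Search in a forest with one extra edge is PSPACE-complete, even if paths have at most three edges and the data are in unary (Theorem 3.1). Both structural parameters are best possible: the problem is polynomial with no extra edge, and also when paths have at most two edges.

We then ask which patterns of sharing are harmless. Series-parallel networks admit an index policy, as Tan et al. [13] show in a related model of attacks on a network. We prove a converse (Theorem 4.1). Take any other network and add one source–sink path. Then priority policies can fail, and allowing series-parallel networks in place of the edges makes the problem, with binary data, PSPACE-complete.

The closest earlier lower bound is due to Boodaghians et al. [1]. They show that Pandora's box problem with precedence constraints is tractable on forests and NP-hard to approximate on acyclic graphs. Their theorem gives a constant gap, whereas ours is inverse polynomial, but it puts no bound on the number of nodes with several predecessors. Similarly, the NP-hardness of nonobligatory inspection [7] concerns a model in which every box offers a choice of actions. Our instances contain just one such choice. PSPACE-hardness is known for a traveler who must physically move through a random graph [10, 6], and hardness of adaptive information gathering is known for correlated observations [3, 9]. Our reduction follows Papadimitriou [10] in starting from a game against nature, and Condon et al. [2] in obtaining a gap from interactive proofs.

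Section 2 sets up the model, §3 proves the lower bound for one extra edge, §4 locates the limit of index policies, and §5 treats approximation and exponential utilities.

## 2. The model

A *network* is a finite directed acyclic graph, possibly with parallel edges, in which every node lies on a path from a source $s$ to a sink $t$. Each of its $m$ edges $e$ has a cost $c_e\ge0$ and a success probability $p_e\in(0,1]$. The edges entering $t$ are called *final*, and each has a reward $r_e\ge0$. All data are rational. An edge is *free* if $c_e=0$ and *sure* if $p_e=1$.

Initially only $s$ is *reached*. At each stage, the searcher either stops or attempts an edge $e$ that has a reached tail and has not been attempted before. The attempt costs $c_e$ and succeeds with probability $p_e$, independently of all other edges. On success the head of $e$ becomes reached. If $e$ is final, a success earns $r_e$ and ends the search. We write $V^*$ for the maximum expected reward net of costs. The *search problem* is to decide whether $V^*$ is at least a given threshold. It is convenient to imagine that all outcomes are drawn in advance and hidden.

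An edge is *obsolete* if every path from its head to $t$ contains a reached node. Such an edge leads only to other obsolete edges, so we discard it without loss. The remaining edges that can be attempted are *available*. A *priority policy* fixes an ordering of the edges and of the action "stop," and always takes the first available action.

We use two elementary facts. First, a free nonfinal edge may be attempted as soon as it is available, since its outcome can be ignored. Second, raising a reward $r_e$ to $R$ while adding $p_e(R-r_e)$ to $c_e$ leaves the expected payoff of every policy unchanged.

### 2.1. Relation to the forest models

Call a network a *forest* if every node other than $t$ has in-degree at most one. Splitting $t$ into leaves turns it into an out-forest. With positive costs, this is the basic model of [4], which is a special case of the model of [11]. Our lower bounds therefore apply to extensions of either model.

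Call a network a *near-forest* if one node other than $t$ has in-degree two and all remaining nodes other than $t$ have in-degree at most one. In the near-forests that we construct, the exceptional node has one outgoing edge. Thus exactly one edge has two immediate predecessors.

## 3. Main result

The shared node will force the searcher to make one choice between two alternatives. Which is better depends on what the rest of the forest will yield, so it pays to explore the forest for information before choosing. The proof has three steps. We first show that it is hard to buy information about independent bits before betting on a polynomial in those bits. We then write the polynomial in a form that a forest can express. Finally, we build the network.

An *inspection problem* has $N$ boxes, each containing two bits. The $\ell=2N$ bits $x_i$ are independent, with $\Pr(x_i=1)=q_i$. A player adaptively opens boxes, paying 3 for each and seeing its bits. The player then either rejects and receives 0, or accepts and receives $f(x)$, where $f$ is a given multilinear polynomial. Let $W$ be the optimal expected net payoff.

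We use the following form of Shamir's theorem [12]. Consider an $n$-round game defined by a 3-CNF formula $\varphi$. In round $i$, a uniform random *challenge* $\alpha_i\in\{0,1\}$ is revealed and the player picks an *answer* $\beta_i\in\{0,1\}$. The player wins if $\varphi(\alpha,\beta)$ holds. *It is PSPACE-hard to distinguish "yes" games, which can be won with probability one, from "no" games, which cannot be won with probability above $1/2$.* To obtain this form, take the public-coin protocol with perfect completeness, let the player also supply the gate values of the verifier's circuit, and pad with dummy variables. We may assume that $\alpha_1$ does not occur in $\varphi$.

**Lemma 3.1.** *From a game, one can compute in polynomial time an inspection problem and a number $\tau\ge1$ such that $W\ge\tau-1/8$ for a yes game and $W\le\tau-1/4$ for a no game. The polynomial $f$ has degree at most six, a positive constant term $H$, and no other positive coefficient. Its coefficients and the numbers $1/q_i\ge2$ are polynomially bounded integers.*

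**Proof.** Create a box $(i,\alpha,\beta)$ for each round $i$ and each pair of labels $\alpha,\beta\in\{0,1\}$, so that $N=4n$. Let $B_i$ be the set of four boxes of round $i$, and let $B_i^\alpha$ consist of the two with challenge label $\alpha$. Box $b$ contains a fair bit $\xi_b$ and an *alarm* bit $z_b$, which equals 1 with a small probability $\rho$ chosen below.

We first study an auxiliary objective. A *requirement* $(D,\omega)$ imposes the penalty $\omega$ if no box of $D$ is opened. The requirements are:

1. $(B_i,\,6)$ for each $i$;
2. $(B_{i+1}^0,\,1)$ for each $i<n$;
3. $\big((B_i\setminus\{b\})\cup B_{i+1}^1,\ 2\xi_b\big)$ for each $i<n$ and $b\in B_i$;
4. $(D,\,1)$ for each clause, where $D$ consists of the at most six boxes whose labels make one of its literals true.

Let $O$ be the set of boxes opened, $\Pi$ the total penalty, and $L=3|O|+\Pi$. Let $b_i$ be the first box of $B_i$ to be opened, or $(i,0,0)$ if there is none, and put $\eta_i=\xi_{b_i}$. Given any history in which no box of $B_i$ has been opened, $\eta_i$ is uniform. Call a run *perfect* if it opens exactly one box per round, the challenge label of $b_{i+1}$ is $\eta_i$ for each $i<n$, and the labels satisfy $\varphi$. We claim that

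$$L\ \ge\ 3n+\sum_{i<n}\eta_i+\mathbf 1\{\text{the run is not perfect}\},\tag{1}$$

with equality for perfect runs.

Call a round regular if exactly one of its boxes is opened. The opening costs and type 1 penalty of a round total 3 if it is regular, and at least 6 otherwise. If rounds $i$ and $i+1$ are regular, the penalties of types 2 and 3 for $i$ total $2\eta_i$ when $b_{i+1}$ has challenge label 0, and total 1 when it has label 1. In both cases the total is $\eta_i$, plus 1 if the label differs from $\eta_i$. Together with the clause penalties, this proves the claim when all rounds are regular. If $k\ge1$ rounds are irregular, we lose at most $2k$ of the terms $\eta_i$ and gain at least $3k$. Hence (1) holds, and

$$\mathbb E L\ge L_0+\Pr(\text{not perfect}),\qquad L_0=3n+(n-1)/2.$$

Next, we show that $\Pr(\text{perfect})\le3/4$ for every policy in a no game. Call a run *orderly* if, for every $k$, the $k$th box opened lies in $B_k$ and, when $k>1$, has challenge label $\eta_{k-1}$. Let $q$ be the probability that the run is not orderly. Suppose that the first violation occurs at step $k$, with a box of round $j$. If $j\le k$, the run cannot be perfect. If $j>k$, no box of round $j-1$ has been opened, so $\eta_{j-1}$ matches the label just selected with conditional probability $1/2$. Thus the run is perfect but not orderly with probability at most $q/2$.

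As long as the run is orderly, the policy defines a strategy for the game. We answer with the label of $b_i$, report $\alpha_{i+1}$ to the policy as $\xi_{b_i}$, and simulate all other bits privately. A perfect orderly run wins the game, so such runs have probability at most $\min\{1/2,1-q\}$. The two bounds add up to at most $3/4$.

It remains to replace the penalties by a polynomial. Let $H$ be the sum of the largest possible values of all the $\omega$, so that $0\le\Pi\le H$. Set $\rho=1/(32nH)$ and

$$f=H-H\sum_b z_b-\sum_{(D,\omega)}\omega\prod_{b\in D}\frac{z_b}{\rho}.$$

This polynomial has the stated form. If an opened box shows an alarm, then $f\le0$. Otherwise, the product for $D$ is zero when $D$ meets $O$, and has conditional mean one when it does not. Hence, if no alarm has been seen,

$$\mathbb E[f\mid\text{history}]=H-H\rho(N-|O|)-\mathbb E[\Pi\mid\text{history}].\tag{2}$$

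In either case, the final decision earns at most $H-\mathbb E[\Pi\mid\text{history}]$ in conditional expectation. With $\tau=H-L_0$, a no game therefore has $W\le\tau-1/4$.

In a yes game, open $n$ boxes according to a winning strategy, so that the run is perfect, and accept if no alarm is seen. An alarm is seen with probability at most $n\rho$. By (2), the expected payoff is at least $H-L_0-nH\rho-3nH\rho=\tau-1/8$. □

In a forest, the distribution function of the best reward is a product over the branches, and each factor is monotone in the reward level. The next lemma shows that signed sums of such products can approximate $f$ despite this monotonicity.

**Lemma 3.2.** *Let $f$ be a multilinear polynomial of degree at most six in $\ell$ variables, with integer coefficients whose absolute values sum to $A\ge1$. In time polynomial in $\ell$ and $A$, one can find rationals $\lambda>0$, $\sigma_1,\dots,\sigma_J$ with $\sum_j|\sigma_j|\le1/2$, and $0<F_{i1}\le\dots\le F_{iJ}<1$ for $i=1,\dots,\ell$, such that*

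$$\Big|\sum_{j=1}^J\sigma_j\prod_{i=1}^\ell F_{ij}^{\,x_i}-\lambda f(x)\Big|\le\frac{\lambda}{100}\qquad\text{for all }x\in\{0,1\}^\ell.\tag{3}$$

*All numerators and denominators are bounded by a polynomial in $\ell$ and $A$.*

**Proof.** Let $M\le(\ell+1)^6$ be the number of sets $T\subseteq\{1,\dots,\ell\}$ of size at most six. Put $\delta=1/(6400A(8M\ell)^7)$. For each such $T$ and a fixed $x$, define

$$Q_T(h)=\prod_{i=1}^\ell\big(1-\delta(h+\mathbf 1_T(i))x_i\big).$$

By inclusion–exclusion, $\delta^{|S|}\prod_{i\in S}x_i=\sum_{T\subseteq S}(-1)^{|T|}Q_T(0)$. Therefore

$$\delta^6f(x)=\sum_Ta_TQ_T(0),\qquad\sum_T|a_T|\le64A,$$

where the $a_T$ are integer multiples of $\delta^6$ that do not depend on $x$.

We now move each term away from $h=0$ by extrapolation. Assign distinct integers $h_T\in(7M,8M]$ to the sets $T$. For $0\le h\le56M$, all factors of $Q_T$ lie in $(0,1]$, so its seventh derivative is at most $(\delta\ell)^7$ in absolute value. The usual bound on a seventh finite difference gives

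$$\Big|Q_T(0)-\sum_{k=1}^7(-1)^{k-1}\binom7kQ_T(kh_T)\Big|\le(8M\delta\ell)^7.$$

Making this substitution for every $T$ changes $\delta^6f(x)$ by at most $64A(8M\delta\ell)^7=\delta^6/100$.

The $J=7M$ integers $kh_T$ are distinct, because $8k\le7(k+1)$ for $k\le7$. List the pairs $(T,k)$ in decreasing order of $kh_T$. For the $j$th pair, set

$$F_{ij}=1-\delta\big(kh_T+\mathbf 1_T(i)\big),\qquad \sigma_j=\frac{(-1)^{k-1}\binom7k a_T}{2^{14}A},$$

and let $\lambda=\delta^6/(2^{14}A)$. Consecutive values of $kh_T$ differ by at least one, so $F_{ij}$ is nondecreasing in $j$. Also, $\prod_iF_{ij}^{x_i}=Q_T(kh_T)$, which gives (3), and $\sum_j|\sigma_j|\le64\cdot127/2^{14}<1/2$. □

We need one building block. A *fan* with *profile* $0<F_1\le\dots\le F_J\le1$ is a set of free final edges with a common tail and rewards $1,\dots,J$. The edge with reward $j$ fails with probability $F_j/F_{j+1}$, where $F_{J+1}=1$. Edges that always fail are omitted. The *prize* $Y$ of the fan is the largest reward of a successful edge, or 0 if there is none. Thus $\Pr(Y<j)=F_j$.

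**Theorem 3.1.** *The search problem is PSPACE-complete. It remains so for near-forests in which every path has at most three edges, all costs are positive, and all numerators and denominators are written in unary.*

**Proof.** The dynamic programming recursion has depth at most $m$, and the product of the input denominators is a common denominator for all its values. It can therefore be evaluated in polynomial space.

For hardness, apply Lemmas 3.1 and 3.2, and put

$$C=J+1,\qquad R=4C,\qquad\theta=\frac1{300N},\qquad\kappa=3\theta\lambda.$$

The network has two parts, which share only $s$ and $t$.

* *The side part.* Each box has a sure *box edge* of cost $\kappa$ from $s$ to a new node. For each bit $i$ of the box, a free *bit edge* with success probability $q_i$ leads from there to another new node, which carries a fan with profile $(F_{i1},\dots,F_{iJ})$. We identify $x_i$ with the success indicator of the bit edge.
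* *The switch.* For $d\in\{0,1\}$, there is a sure edge $e_d=(s,u_d)$ of cost $C$, a fan at $u_d$ with prize $Y_d$, and a free sure edge $(u_d,v)$. A free final edge $g=(v,t)$ has reward $R$ and success probability $1-\theta$.

The two fans in the switch have the profiles

$$\Pr(Y_1<j)=1-\sigma_j^+-\sum_{k>j}|\sigma_k|,\qquad\Pr(Y_0<j)=1-\sigma_j^--\sum_{k>j}|\sigma_k|,$$

where $\sigma^\pm=\max\{\pm\sigma,0\}$. Both are nondecreasing and lie in $[1/2,1]$. The network is a near-forest with exceptional node $v$, and its paths have at most three edges.

Let $Z$ be the largest prize among the side fans with $x_i=1$, or 0 if there are none. Then $\Pr(Z<j\mid x)=\prod_iF_{ij}^{x_i}$. Define

$$U_d(x)=\mathbb E[\max\{Y_d,Z\}\mid x]=\sum_{j=1}^J\big(1-\Pr(Y_d<j)\Pr(Z<j\mid x)\big).$$

Since $\Pr(Y_0<j)-\Pr(Y_1<j)=\sigma_j$, inequality (3) yields

$$|U_1(x)-U_0(x)-\lambda f(x)|\le\lambda/100.\tag{4}$$

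*Before the choice.* Call a nonterminal state *undecided* if neither $e_0$ nor $e_1$ has been attempted. Such a state has value at least $(1-\theta)R-C\ge C$, which exceeds every fan reward. Thus stopping is not optimal. Nor is attempting a fan edge $e$. That action has value $p_er_e+(1-p_e)V'<V'$, where $V'$ is the value of the same state without $e$, and the searcher can secure $V'$ by ignoring $e$.

We may assume that bit edges are attempted immediately after their box edge. An optimal policy therefore begins by opening boxes, exactly as in the inspection problem, and then attempts some $e_d$.

*After the choice.* Suppose that $e_d$ has just been paid for, and let

$$\bar U=(1-\theta)R+\theta\,\mathbb E[U_d(x)\mid\text{history}].$$

The remaining net payoff is at most $R$ if $g$ is successful. Otherwise it is at most $\max\{Y_d,Z\}$, because reaching the other fan of the switch costs more than any of its rewards. So the value is at most $\bar U$.

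Conversely, the searcher can go to $v$ and attempt $g$. On failure, the searcher attempts all remaining box and bit edges, followed by the available fan edges in decreasing order of reward. This earns at least $\bar U-\theta N\kappa=\bar U-\theta\lambda/100$.

*Accounting.* Up to an error of $\theta\lambda/100$, then, $V^*$ is the maximum of

$$-C+(1-\theta)R+\theta\,\mathbb E\big[U_d(x)-3\lambda|O|\big]$$

over all adaptive choices of $O$ and $d$. Read $d=1$ as acceptance, and put $V_0=-C+(1-\theta)R+\theta\,\mathbb E U_0(x)$. By (4),

$$|V^*-V_0-\theta\lambda W|\le\theta\lambda/50.\tag{5}$$

The number $V_0$ is computable in polynomial time, since $\Pr(Z<j)=\prod_i(1-q_i+q_iF_{ij})$.

Finally, give each free edge the cost $\theta\lambda/(100m)$. This changes $V^*$ by at most $\theta\lambda/100$. Lemma 3.1 and (5) now give a computable lower bound on $V^*$ for yes games and a computable upper bound for no games. They are separated by $\theta\lambda(1/8-6/100)>\theta\lambda/16$. Choose as threshold a multiple of $\theta\lambda/32$ strictly between them. All numerators and denominators in the resulting instance are polynomially bounded. □

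## 4. Indices and computation

Not every shared node is harmful. A network is *series-parallel* if it can be built from single edges by series and parallel composition. A *bridge* consists of four nodes $s',u,v,t'$ and five internally disjoint directed paths

$$s'\to u,\qquad s'\to v,\qquad u\to v,\qquad u\to t',\qquad v\to t'.$$

A network is series-parallel if and only if it contains no bridge [5, 14]. In particular, it is series-parallel if its paths have at most two edges.

We begin with the index theorem for series-parallel networks, the counterpart in our model of the theorem of Tan et al. [13]. We include a proof because the next lower bound needs explicit formulas. It uses the capped values of Kleinberg et al. [8], which Zhang [16] develops for trees, and a one-step verification like that of Vu et al. [15] for independent arms.

Working backward from $t$, define three quantities for each edge $e$. Let $Y_e=r_e$ if $e$ is final, and otherwise let $Y_e$ be the maximum of $Z_{e'}$ over the edges $e'$ leaving the head of $e$. The *index* $\gamma_e$ is the smallest solution of

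$$p_e\,\mathbb E(Y_e-\gamma)^+=c_e.$$

Let $Z_e=(\min\{\gamma_e,Y_e\})^+$ if $e$ is successful, and $Z_e=0$ otherwise. At a given state, let $X_e$ be the maximum of $Z_{e'}$ over the available edges $e'\ne e$. An empty maximum is zero.

**Lemma 4.1.** *In a series-parallel network, every nonterminal state has value $\mathbb E\max\{Z_e:e\text{ available}\}$. It is optimal to attempt an available edge of largest index if that index is positive, and to stop otherwise. The indices are computable in polynomial time. Attempting an available nonfinal edge $e$ and continuing optimally loses*

$$c_e-p_e\,\mathbb E\big(Y_e-\max\{X_e,\gamma_e\}\big)^+.\tag{6}$$

**Proof.** We first show that no reached node lies downstream of an available edge $e$. Otherwise, let $P_1$ be a path from the head of $e$ whose only reached node is its endpoint $v$. Let $P_2$ lead from the head of $e$ to $t$ through unreached nodes, and let $P_3$ lead from $v$ to $t$. The edges through which nodes were first reached form a tree. Let $s'$ be the last common node of the tree paths to $v$ and to the tail of $e$. Let $u$ be the last node of $P_2$ on $P_1$, and $t'$ the first node of $P_3$ on $P_2$. By acyclicity, these paths contain a bridge on $s',u,v,t'$, a contradiction.

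It follows that the $Z_e$ of the available edges are independent of the history, and that the outcome of $e$ is independent of $(X_e,Y_e)$. Let $\Phi$ be the claimed value. If $e$ fails, $\Phi$ becomes $\mathbb E X_e$. If a nonfinal $e$ succeeds, all edges leaving its head become available. Another available edge $e'$ becomes obsolete only if all its paths to $t$ pass through that head, in which case $Z_{e'}\le Y_e$. So $\Phi$ becomes $\mathbb E\max\{X_e,Y_e\}$.

The identity

$$\max\{X,Y\}-\max\{X,\min\{\gamma,Y\}\}=(Y-\max\{X,\gamma\})^+$$

now shows that the cost of $e$ plus the expected decrease in $\Phi$ equals (6). This is nonnegative, and it is zero if $\gamma_e$ is positive and largest, because then $X_e\le\gamma_e$. For a final edge, success yields $r_e\le\max\{X_e,r_e\}$, with equality when $X_e\le\gamma_e$, so the same two conclusions hold. Lastly, $\Phi\ge0$, with equality if no available index is positive. Thus $\Phi$ satisfies the dynamic programming recursion, and the index policy attains it.

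For nonfinal $e$ and $y\ge0$, we have $Y_e>y$ exactly when the head of $e$ is joined to $t$ by successful edges with indices above $y$. The network downstream of $e$ has no bridge, so this probability is found by series and parallel reductions. As $Y_e$ takes at most $m+1$ values, we obtain its law and then $\gamma_e$. Each index is an affine function of earlier indices with coefficients of polynomial length, so their common denominator grows by polynomially many bits per edge. □

For a network $G$, let $G^+$ be $G$ together with a new two-edge path from $s$ to $t$, representing an unrelated project. Let $\mathcal C(G)$ be the class of networks obtained by replacing each edge of $G^+$ with a series-parallel network. If $G$ is series-parallel, Lemma 4.1 applies throughout $\mathcal C(G)$. The next theorem covers every other $G$.

**Theorem 4.1.** *Let $G$ be any fixed network that is not series-parallel.*

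*(a) There are data on $G^+$, with positive costs, for which no priority policy is optimal from the initial state.*

*(b) The search problem on $\mathcal C(G)$, with positive costs and data written in binary, is PSPACE-complete.*

**Proof.** Choose a bridge in $G$ and extend it by paths from $s$ to $s'$ and from $t'$ to $t$. Call the result the *core*. Edges of $G$ outside the core will cost more than the largest reward, so no optimal policy uses them. Core edges are free and sure unless stated otherwise. Both constructions have a strict gap, so free edges can afterward be given small positive costs, as in Theorem 3.1.

(a) Give all final edges of $G$ the reward 16. The first edges $a$ of $s'\to u$ and $b$ of $s'\to v$ cost 7 and 4, respectively. The first edges of $u\to t'$ and $v\to t'$ succeed with probability $1/2$. The new path is free. Its first edge succeeds with probability $1/2$, and its second is sure and has reward 6. It thus provides a fallback reward $y\in\{0,6\}$ that can be learned at no cost.

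Given $y$, the best payoff when $a$ is the first costly edge attempted is $5+y/4$. When $b$ is first, it is $4+\frac12\max\{y,1+y/2\}$. These values are:

| | $y=0$ | $y=6$ |
|---|---|---|
| $a$ first | $5$ | $13/2$ |
| $b$ first | $9/2$ | $7$ |

Starting with another costly edge, or using none, earns at most $y$. Hence $V^*=(5+7)/2=6$. Under a priority policy, the order of attempts within $G$ does not depend on $y$, and it is deterministic up to the first costly edge. Such a policy earns at most a row average, which is $23/4$.

(b) Take the polynomial of Lemma 3.1 and write it as

$$f(x)=H-\sum_{j=1}^Ja_j\prod_{i\in S_j}x_i,$$

with positive integers $a_j$ whose sum is $A$. Put $\varepsilon=1/(200\ell A)$ and $y_j=\varepsilon^{3(J+2-j)}$ for $1\le j\le J+1$. Let $C=J+2$. Define $R,\theta,\kappa$ as in Theorem 3.1, with $\lambda>0$ to be chosen below. We modify the construction of that theorem so that the switch is a single bridge, and then embed it in $G^+$.

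*The side part.* Bit edge $i$ now *fails* with probability $q_i$, and $x_i=1$ denotes failure. The fan at its head has profile $(y_1,\dots,y_{J+1})$. Denote the prize of this fan by $Y$. Set $F_{i,J+1}=1$ and, for $j\le J$,

$$F_{ij}=\begin{cases}y_j/\varepsilon,&i\in S_j,\\ y_j\varepsilon,&i\notin S_j.\end{cases}$$

These numbers increase strictly with $j$. In parallel with the bit edge, add $J$ *backup* edges. The $j$th backup fails with probability $F_{ij}/F_{i,j+1}$, and its cost is its success probability times $\mathbb E(Y-j)^+$. This cost is positive and gives the edge index $j$.

Consider the side part once all box and bit edges, and no others, have been attempted. Let $Z$ be the largest $Z_e$ among its available edges. If $x_i=0$, bit $i$ contributes the prize of its fan. If $x_i=1$, it contributes that prize capped by the largest index of a successful backup, or 0 if there is none. Therefore

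$$\Pr(Z<j\mid x)=\prod_i\big(y_j+x_i(1-y_j)F_{ij}\big),\qquad 1\le j\le J+1.\tag{7}$$

For $j\le J$, put $\Lambda_j=y_j^\ell\varepsilon^{-|S_j|}$. Dividing (7) by $\Lambda_j$ gives

$$\prod_{i\in S_j}\big(\varepsilon+x_i(1-y_j)\big)\prod_{i\notin S_j}\big(1+\varepsilon x_i(1-y_j)\big).$$

Each factor is within $\varepsilon$ of $x_i$ or of 1, respectively. Hence the product is within $(1+\varepsilon)^\ell-1\le1/(100A)$ of $\prod_{i\in S_j}x_i$. Moreover, $\Lambda_{j+1}/\Lambda_j\ge\varepsilon^{-2\ell}\ge A$, so $a_j/\Lambda_j$ is nonincreasing in $j$.

*The switch.* There are sure edges $e_1=(s,v)$ of cost $C$, $e_0=(s,u)$ of cost $C+\theta\lambda H$, and $(u,v)$ of cost zero. The edge $g=(v,t)$ is as before. Node $u$ carries a fan with

$$\Pr(Y_0\ge j)=\lambda a_j/\Lambda_j,\qquad 1\le j\le J.$$

Put $Y_1=0$ and $U_d(x)=\mathbb E[\max\{Y_d,Z\}\mid x]$. Then $U_0(x)-U_1(x)=\sum_j\Pr(Y_0\ge j)\Pr(Z<j\mid x)$, and so

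$$\big|U_1(x)-(U_0(x)-\lambda H)-\lambda f(x)\big|\le\lambda/100.\tag{8}$$

*Before the choice.* As in Theorem 3.1, an optimal policy neither stops nor attempts a fan edge in an undecided state. We choose $\lambda$ so that it does not attempt a backup either. Let $c_*>0$ be the minimum of 1 and the backup costs. It does not depend on $\lambda$.

When $\lambda=0$, the fan at $u$ disappears and the network is series-parallel. In an undecided state, $e_1$ is available and has index $R-C/(1-\theta)\ge2C$. For an available backup $e$, we therefore have $X_e\ge Y_e$ whenever $g$ is successful. That event is independent of $Y_e$, so the loss (6) is at least $(1-\theta)c_e\ge c_*/2$.

Passing from 0 to a small $\lambda>0$ changes the value of any undecided state by at most $K\lambda$, where

$$K=3N+H+Ja_1/\Lambda_1.$$

Indeed, the added costs total at most $(3N+H)\lambda$. The added fan gains at most $\mathbb E Y_0\le J\lambda a_1/\Lambda_1$, because a searcher without it can simulate it and stop on a simulated success.

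Take $\lambda=c_*/(8K)$, which also makes the profile at $u$ valid. Attempting a backup leads from one undecided state to another, so it still loses at least $c_*/2-2K\lambda>0$. An optimal policy thus begins by opening boxes and then attempts some $e_d$.

*After the choice.* If $d=0$, the searcher reaches $v$ for free and $e_1$ becomes obsolete. If $d=1$, the edge $e_0$ offers only rewards below its cost and can be deleted. In both cases the remaining network is series-parallel. If the remaining box edges were free, all box and bit edges could be attempted at once, and Lemma 4.1 would give the value $\bar U=(1-\theta)R+\theta\,\mathbb E[U_d(x)\mid\text{history}]$. So $\bar U$ is an upper bound. Paying for those box edges only after $g$ fails earns at least $\bar U-\theta N\kappa$.

The accounting in Theorem 3.1, with (8) in place of (4), again gives (5), now with

$$V_0=-C-\theta\lambda H+(1-\theta)R+\theta\,\mathbb E U_0(x).$$

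This number is computable in polynomial time, since replacing $x_i$ by $q_i$ in (7) gives $\Pr(Z<j)$. All data have polynomial binary length.

*The embedding.* Raise every reward to $R$, compensating in the costs as in §2. Place $e_0$, $e_1$, and $g$ on the first edges of the core paths $s'\to u$, $s'\to v$, and $v\to t'$. Replace the first edge of $u\to t'$ by the parallel edges of the fan at $u$. Make the first edge of the new path in $G^+$ free and sure, and replace its second edge by the side part, which is series-parallel. Give all final edges the reward $R$.

The resulting network lies in $\mathcal C(G)$. A success on $g$ or on the fan at $u$ either reaches $t$ or opens a free sure path to it, and collecting $R$ at once is then optimal. Hence $V^*$ is unchanged, which proves hardness. Membership in PSPACE was shown in Theorem 3.1. □

## 5. Extensions

The instances of Theorem 3.1 have polynomially bounded payoffs and an inverse-polynomial gap. This has three further consequences for near-forests.

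*Whether to start.* Precede $s$ by a sure edge whose cost is the threshold. In a yes instance, attempting this edge is strictly better than stopping. In a no instance it is strictly worse, and the value is zero. Finding an optimal first action is therefore PSPACE-hard on near-forests whose paths have at most four edges. So is approximating their optimal net payoff within any multiplicative factor.

*Minimizing cost.* Raise every reward to $R$ as in §2, and replace the option of stopping by a sure edge $(s,t)$ of cost $R$. The minimum expected cost of reaching $t$ is then $R-V^*\le R$. Unless P = PSPACE, this minimum has no fully polynomial approximation scheme on near-forests. Our reduction does not decide whether it has a polynomial-time approximation scheme.

*Exponential utility.* On forests, priority policies are also optimal for risk-seeking and risk-averse exponential utilities [4, 11]. Up to normalization, these are $u(y)=(e^{\mu y}-1)/\mu$ for a fixed $\mu\ne0$. Let $\Gamma$ be a polynomial bound on the absolute payoff in our instances, and multiply all costs and rewards by $\varepsilon>0$. If $|\mu|\varepsilon\Gamma\le1$, then

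$$|u(\varepsilon y)/\varepsilon-y|\le|\mu|\varepsilon\Gamma^2\qquad\text{for }|y|\le\Gamma.$$

A sufficiently small inverse-polynomial $\varepsilon$ preserves the gap. Thus, for every fixed $\mu\neq0$, maximizing expected utility is PSPACE-hard on near-forests whose paths have at most three edges.
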